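# Extragradient Approximation Methods with Unbounded Delays for Variational Inequalities and Fixed Point Problems of Strict Pseudo-Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel-extragradient algorithm of Ceng, Petruşel, Lee and Wong approximates a common solution, assumed to exist, of a monotone Lipschitz variational inequality and finitely many fixed point problems for strict pseudo-contractions. We keep their parameter ranges, with weights bounded away from zero, and let each mapping be evaluated at an outdated iterate whose index tends to infinity. We prove weak convergence in Hilbert space under a condition on the delays and weights that we call persistence. If a stored evaluation is never replaced by an older one, persistence is also necessary for weak convergence to hold for all problems, admissible parameters and initial data. In finite dimensions the exact condition is strictly weaker. Persistence holds, with no bound on the computing times, whenever each processor starts its next evaluation from an iterate formed with its previous result. An anchored modification converges strongly without persistence.

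*Key words and phrases:* strict pseudo-contraction, variational inequality, parallel-extragradient algorithm, asynchronous iteration, unbounded delay.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $A:C\to H$, write $\Omega$ for the set of points $u\in C$ that solve the variational inequality
$$\langle Au,v-u\rangle\ge0,\qquad\forall v\in C.$$

**Definition 1.1.** The mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on $C$. For $0\le\kappa<1$, a mapping $S:C\to C$ is a *$\kappa$-strict pseudo-contraction* if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad\forall x,y\in C.$$

We use the following hypotheses.

* **(H1)** $A$ is monotone and $k$-Lipschitz continuous, $S_1,\dots,S_N:C\to C$ are $\kappa$-strict pseudo-contractions with fixed point sets $F(S_i)$, and $F:=\Omega\cap\bigcap_iF(S_i)\neq\emptyset$.
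* **(H2)** $\{\lambda_n\}\subset[a,b]\subset(0,1/k)$ and $\{\alpha_n\}\subset[\alpha,\beta]\subset(\kappa,1)$.
* **(H3)** $\sum_{i=1}^N\lambda_i^{(n)}=1$ and $\lambda_i^{(n)}\ge\omega>0$ for all $i,n$.

Building on Korpelevich [17], Nadezhkina and Takahashi [19], and Acedo and Xu [1], Ceng, Petruşel, Lee and Wong obtained the following result.

**Theorem 1.1** ([6, Theorem 3.1]). *Assume (H1)–(H3). Let $x_0\in C$ and*
$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\quad t_n=P_C(x_n-\lambda_nAy_n),\\ x_{n+1}=\alpha_nt_n+(1-\alpha_n)\sum_{i=1}^N\lambda_i^{(n)}S_it_n.\end{cases}\tag{1.1}$$
*Then $\{x_n\}$ and $\{y_n\}$ converge weakly to a point $z\in F$, and $P_Fx_n\to z$.*

The statement in [6] asks only for positive weights, but its proof uses the lower bound in (H3). Positivity alone is insufficient: take $C=H=\mathbb R$, $A=0$, $S_1=I$, $S_2=0$, $\alpha_n=1/2$, $\lambda_2^{(n)}=2^{-n-1}$ and $x_0=1$.

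Each step of (1.1) waits until all $N$ mappings have been evaluated at the same point. Later extragradient methods, such as [14, 22], treat wider classes of mappings but still use current evaluations. Outdated evaluations have been studied for other fixed point iterations.

* Arbitrary delays are classically allowed for maximum-norm contractions [3].
* For problems with many solutions, bounded delays are treated in finite dimensions in [10, 20] and in Hilbert space in [8, 13].
* Hannah and Yin [12] allow unbounded delays, with step sizes adapted to the delays or to their distribution.
* For operators activated in an arbitrary order, without storage, convergence is known in finite dimensions [7]. In Hilbert space it has been established in special cases; see [4].

Two works are closest to the present one. Combettes and Glaudin [9] average stored evaluations of averaged mappings in Hilbert space. They require every evaluation to be refreshed within a fixed number of steps. Mishchenko, Iutzeler and Malick [18] use stored evaluations in a finite-dimensional proximal gradient method with delay-independent step sizes. For merely convex objectives, their theorem on convergence of the iterates requires a unique minimizer or epochs of bounded length.

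We determine which delays (1.1) tolerates. A *schedule* consists of weights satisfying (H3) and integers $d_i(n)$ such that
$$0\le d_i(n)\le n,\qquad \lim_{n\to\infty}d_i(n)=\infty\qquad(1\le i\le N).$$
It is *ordered* if every $d_i$ is nondecreasing. Given $s\ge0$ and initial data $x_0,\dots,x_s\in C$, consider
$$\begin{cases}y_m=P_C(x_m-\lambda_mAx_m),\quad t_m=P_C(x_m-\lambda_mAy_m),\\ z_{i,m}=\alpha_mt_m+(1-\alpha_m)S_it_m,& m\ge0,\\ x_{n+1}=\sum_{i=1}^N\lambda_i^{(n)}z_{i,d_i(n)},& n\ge s.\end{cases}\tag{1.2}$$
Only the vectors $z_{i,m}$ that are used need to be computed. For $s=0$ and $d_i(n)=n$, this is (1.1).

Call $d_1(n),\dots,d_N(n)$ the *parents* of the index $n+1$. The *backward walk* moves from $n+1$ to $d_i(n)$ with probability $\lambda_i^{(n)}$ and stops at $0$. Let $\mathcal A_q(n)$ be the set of indices reachable from $n$ in at most $q$ steps, including $n$. Let $G(n,m)$ be the probability that the walk from $n$ visits $m$. Thus $G(n,m)=0$ for $n<m$, $G(m,m)=1$, and
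$$G(n+1,m)=\sum_i\lambda_i^{(n)}G(d_i(n),m),\qquad n\ge m.$$
The number $h(m)=\liminf_{n}G(n,m)$ measures the lasting influence of the $m$th iterate.

**Definition 1.2.** A schedule is *stable* if $\lim_nG(n,m)$ exists for every $m$. It is *persistent* if, for some integer $q\ge0$,
$$\liminf_{n\to\infty}\ \max_{m\in\mathcal A_q(n)}h(m)>0.$$

Both conditions depend only on the schedule. The number $q$ counts steps of the walk, and one step may span arbitrarily many iterations. Under (H1) and (H2) we prove the following.

1. For every persistent schedule, (1.2) satisfies the whole conclusion of Theorem 1.1 (Theorem 3.1).
2. For every ordered schedule that is not persistent, weak convergence fails for some linear problem in $\ell^2$, with suitable admissible parameters and initial data (Theorem 3.2).
3. Convergence for all finite-dimensional problems, parameters and initial data is equivalent to stability (Theorem 3.3).
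4. If each processor starts its next evaluation from an iterate formed with its previous result, the schedule is persistent, whatever the computing times (Theorem 4.1). This removes the boundedness requirements mentioned above from the stationary error-free method of [9], and from the method of [18] with one local step.
5. An anchored version of (1.2) converges strongly for every schedule (Theorem 5.1).

Dependency graphs of asynchronous iterations appear in Pott [20], and scalar averaging inequalities are applied to common fixed points in [21]. We are not aware of an earlier criterion of the kind given in items 1 and 2.

**Notation.** The arrows $\rightharpoonup$ and $\to$ denote weak and norm convergence. For a bounded real sequence $\xi$, we write $\bar\xi=\limsup_n\xi(n)$.

## 2. Preliminaries

In this section (H1) and (H2) are in force. We recall three standard facts [1, 2].

* The set $F$ is closed and convex, and each $S_i$ is $(1+\kappa)/(1-\kappa)$-Lipschitz continuous.
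* For $x\in H$ and $v\in C$ we have $\langle x-P_Cx,v-P_Cx\rangle\le0$, or equivalently $\|P_Cx-v\|^2\le\|x-v\|^2-\|x-P_Cx\|^2$.
* (Opial's lemma.) If $\lim_n\|v_n-u\|$ exists for every $u\in F$ and all weak cluster points of $\{v_n\}$ lie in $F$, then $\{v_n\}$ converges weakly to a point of $F$.

Define the residuals
$$r_i(x)=\|x-P_C(x-aAx)\|+\|x-S_ix\|,\qquad r(x)=\sum_ir_i(x).$$
They are Lipschitz continuous on $C$, and $r$ vanishes exactly on $F$.

For $\lambda\ge a$, put $p=x-P_C(x-aAx)$ and $p'=x-P_C(x-\lambda Ax)$. The two projection inequalities give $\langle p/a-p'/\lambda,p-p'\rangle\le0$. Hence $(\|p\|-\|p'\|)(\|p\|/a-\|p'\|/\lambda)\le0$, which yields the familiar comparison
$$\|p\|\le\|p'\|\le(\lambda/a)\|p\|.\tag{2.1}$$

Let $\mathcal T_i$ be the family of mappings
$$Tx=\alpha't+(1-\alpha')S_it,\qquad t=P_C(x-\lambda Ay),\quad y=P_C(x-\lambda Ax),$$
where $\lambda\in[a,b]$ and $\alpha'\in[\alpha,\beta]$.

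**Lemma 2.1.** *There are constants $c,c'>0$ such that the following hold for all $u\in F$.*

*(i) If $T\in\mathcal T_i$ and $x\in C$, then*
$$\|Tx-u\|^2\le\|x-u\|^2-c\,\big(r_i(x)^2+r_i(Tx)^2\big).$$

*(ii) If $v=\sum_iw_iT_ix^i$, where $T_i\in\mathcal T_i$, $x^i\in C$, $w_i\ge\omega$ and $\sum_iw_i=1$, then*
$$\|v-u\|^2\le\sum_iw_i\|x^i-u\|^2-c'r(v)^2.$$

*Proof.* We carry out the usual extragradient computation with an arbitrary comparison point $v\in C$. The projection inequality for $t$ and monotonicity give
$$\begin{aligned}\|t-v\|^2&\le\|x-v\|^2-\|x-t\|^2+2\lambda\langle Ay,v-t\rangle\\ &\le\|x-v\|^2-\|x-y\|^2-\|y-t\|^2+2\langle x-\lambda Ay-y,t-y\rangle+2\lambda\langle Av,v-y\rangle.\end{aligned}$$
By the projection inequality for $y$, we have $\langle x-\lambda Ay-y,t-y\rangle\le\lambda k\|x-y\|\|t-y\|$. Therefore
$$\|t-v\|^2\le\|x-v\|^2-(1-b^2k^2)\|x-y\|^2+2\lambda\langle Av,v-y\rangle.\tag{2.2}$$
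For $U=\alpha'I+(1-\alpha')S_i$, Definition 1.1 gives
$$\|Ut-Uv\|^2\le\|t-v\|^2-(\alpha-\kappa)(1-\beta)\|(I-S_i)t-(I-S_i)v\|^2.\tag{2.3}$$

Take $v=u$. Then $\|x-u\|^2-\|Tx-u\|^2$ dominates a positive multiple of $(\|x-y\|+\|t-S_it\|)^2$. Also $\|t-y\|\le\|x-y\|$. By (2.1) and Lipschitz continuity, $r_i(x)$, $\|x-Tx\|$ and $r_i(Tx)$ are all at most a constant times $\|x-y\|+\|t-S_it\|$. This proves (i).

For (ii), use the identity
$$\|v-u\|^2=\sum_iw_i\|T_ix^i-u\|^2-\sum_iw_i\|T_ix^i-v\|^2.$$
Combine it with (i), the bound $w_i\ge\omega$, and $r_i(v)\le r_i(T_ix^i)+\operatorname{Lip}(r_i)\|T_ix^i-v\|$. ∎

The mappings in $\mathcal T_i$ need not be nonexpansive. The next lemma supplies a substitute. It also shows that convex combinations of approximate solutions are approximate solutions, in the spirit of Bruck [5].

**Lemma 2.2.** *Let $u_0\in F$, $R>0$ and $D=\{x\in C:\|x-u_0\|\le R\}$. For $v\in D$ put*
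$$\psi(v)=\sup\Big\{\|Tx-v\|^2-\|x-v\|^2:\ x\in D,\ T\in\textstyle\bigcup_i\mathcal T_i\Big\}.$$
*Then $\psi$ is nonnegative, bounded and convex. For $\{v_n\}\subset D$, we have $\psi(v_n)\to0$ if and only if $r(v_n)\to0$. In that case all weak cluster points of $\{v_n\}$ lie in $F$.*

*Proof.* As a supremum of continuous affine functions of $v$, the function $\psi$ is convex and weakly lower semicontinuous. Taking $x=v$ gives $\psi(v)\ge\|Tv-v\|^2$. Hence, by Lemma 2.1(i), for $T\in\mathcal T_i$,
$$c\,r_i(v)^2\le\|v-u_0\|^2-\|Tv-u_0\|^2\le2R\sqrt{\psi(v)}.$$

Conversely, let $v'=P_C(v-aAv)$. The projection inequality gives $a\langle Av,v'-y\rangle\le\langle v-v',v'-y\rangle$, so
$$\langle Av,v-y\rangle\le\big(\|Av\|+a^{-1}\|v'-y\|\big)\,r(v).$$
By (2.3), $\|Tx-v\|\le\|t-v\|+r(v)$. All vectors involved stay bounded for $x,v\in D$. Thus (2.2) gives $\psi\le Kr$ on $D$ for some constant $K$.

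These two bounds prove the equivalence. The last assertion follows from weak lower semicontinuity. ∎

Now fix a schedule. For a real or $H$-valued sequence $\xi$, put
$$\mathcal M\xi(n+1)=\sum_i\lambda_i^{(n)}\xi(d_i(n)).$$
A real sequence is *subharmonic* if $\xi(n)\le\mathcal M\xi(n)$ for all large $n$. Let
$$\varphi(m)=\min\{d_i(n):n\ge m,\ 1\le i\le N\}.$$
Then $\varphi(m)\le m$ and $\varphi(m)\to\infty$. Moreover $\min\mathcal A_q(n)\to\infty$ for each fixed $q$.

**Lemma 2.3.** *(i) If $\xi$ is bounded and subharmonic, then $h(m)(\bar\xi-\xi(m))\to0$.*

*(ii) Suppose the schedule is stable. Then every real or $H$-valued sequence with $\xi(n)=\mathcal M\xi(n)$ for all large $n$ converges in norm. Moreover, $\xi\mapsto\bar\xi$ is additive on bounded subharmonic sequences.*

*Proof.* Let $\xi$ be bounded and subharmonic, and let $m$ be large. Define $\xi^m(n)=\xi(n)$ for $n\le m$, and $\xi^m(n)=\mathcal M\xi^m(n)$ for $n>m$. Put $B_m=\sup_{l\ge\varphi(m)}\xi(l)$, so that $B_m\to\bar\xi$. Induction on $n$ gives
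$$\xi(n)\le\xi^m(n)\le B_m-G(n,m)\big(B_m-\xi(m)\big),\qquad n\ge\varphi(m).\tag{2.4}$$
Taking upper limits in $n$, we get $0\le h(m)(B_m-\xi(m))\le B_m-\bar\xi$. This proves (i).

If a sequence satisfies $\xi(n)=\mathcal M\xi(n)$ for $n>m$, then, again by induction,
$$\xi(n)=\xi(0)+\sum_{l=1}^mG(n,l)\big(\xi(l)-\mathcal M\xi(l)\big).$$
It therefore converges when the schedule is stable. For bounded subharmonic $\xi$, (2.4) now gives $\bar\xi=\lim_m\lim_n\xi^m(n)$, and this expression is additive in $\xi$. ∎

For a persistent schedule, choose $q$ and $h_0>0$ such that
$$\mathcal H=\{m:h(m)\ge h_0\}$$
meets $\mathcal A_q(n)$ for all large $n$. The set $\mathcal H$ is infinite.

**Lemma 2.4.** *Suppose the schedule is persistent.*

*(i) The schedule is stable.*

*(ii) Let $\xi\ge0$ be bounded. If $\xi\to0$ along $\mathcal H$, and $\xi(n)\le\mathcal M\xi(n)+o(1)$ for $n\notin\mathcal H$, then $\xi(n)\to0$.*

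*Proof.* Apply Lemma 2.3(i) to $\pm G(\cdot,m)$. Along $\mathcal H$, the sequence $G(\cdot,m)$ tends both to its upper limit and to its lower limit. This proves (i).

For (ii), let $\varepsilon>0$ and $B=\bar\xi+\varepsilon$. For large $n$, choose a path $n=l_0,\dots,l_j$ of the walk, with $j\le q$, that first meets $\mathcal H$ at $l_j$. If $n$ is large enough, then $\xi\le B$ on $\mathcal A_q(n)$, $\xi(l_j)\le\varepsilon$, and
$$B-\xi(l_\nu)\ge\omega\big(B-\xi(l_{\nu+1})\big)-\varepsilon,\qquad\nu<j.$$
Thus $B-\xi(n)\ge\omega^q\bar\xi-q\varepsilon$. Letting $\xi(n)$ approach $\bar\xi$, we obtain $\omega^q\bar\xi\le(q+1)\varepsilon$. Hence $\bar\xi=0$. ∎

As is customary for asynchronous iterations (compare [18]), we divide time into *epochs* $I_j=\{n:n_j\le n<n_{j+1}\}$, where
$$n_0=0,\qquad n_{j+1}=1+\min\{n:\varphi(n)\ge n_j\}.$$
The epochs are finite and nonempty, and $I_0=\{0\}$.

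**Lemma 2.5.** *Let $j\ge1$. All parents of indices in $I_j$ lie in $I_{j-1}\cup I_j$. The last index of $I_j$ has a parent in $I_{j-1}$. If the schedule is ordered, every index of $I_j$ has one.*

*Proof.* The first assertion follows from $\varphi(n_j-1)\ge n_{j-1}$. For $n^*=n_{j+1}-1$ we have $\varphi(n^*-1)<n_j\le\varphi(n^*)$. Hence $d_i(n^*-1)<n_j$ for some $i$. If $d_i$ is nondecreasing, then $d_i(n-1)<n_j$ for all $n\in I_j$. ∎

## 3. Parallel-extragradient Algorithm with Delays

With delays, $\|x_n-u\|$ need not decrease for $u\in F$. We first prove convergence along the influential indices $\mathcal H$. We then show that the other iterates are asymptotically convex combinations of these.

**Theorem 3.1.** *Assume (H1) and (H2), and let the schedule be persistent. For any initial data, the sequences $\{x_n\}$ and $\{y_n\}$ generated by (1.2) converge weakly to the same point $z\in F$. Moreover, $r(x_n)\to0$ and $P_Fx_n\to z$.*

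*Proof.* Choose $D$ as in Lemma 2.2, containing $x_0,\dots,x_s$. By Lemma 2.1, it contains every $x_n$. For $u\in F$, the sequence $f_u(n)=\|x_n-u\|^2$ satisfies
$$f_u(n)+c'r(x_n)^2\le\mathcal Mf_u(n),\qquad n>s.\tag{3.1}$$

**Step 1.** *Along $\mathcal H$, we have $r(x_m)\to0$ and $x_m\rightharpoonup z$ for some $z\in F$.*

By Lemma 2.3(i), $f_u(m)\to\bar f_u$ along $\mathcal H$ for every $u\in F$. Since $\limsup_n\mathcal Mf_u(n)\le\bar f_u$, (3.1) gives $r(x_m)\to0$ along $\mathcal H$. Lemma 2.2 and Opial's lemma give the weak limit $z$. Expanding the square along $\mathcal H$, we also obtain
$$\bar f_u=\bar f_z+\|u-z\|^2,\qquad u\in F.\tag{3.2}$$

**Step 2.** *Put $v_n=x_n$ if $n\le s$ or $n\in\mathcal H$, and $v_n=\mathcal Mv(n)$ otherwise. Then $\|x_n-v_n\|\to0$.*

All $v_n$ lie in $D$. By Jensen's inequality and Lemma 2.4(ii), every bounded convex function $\chi:D\to[0,\infty)$ satisfies
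$$\chi(x_m)\to0\ \text{along }\mathcal H\quad\Longrightarrow\quad\chi(v_n)\to0.\tag{3.3}$$
In particular $\psi(v_n)\to0$, by Step 1 and Lemma 2.2.

The sequence $e(n)=\|x_n-v_n\|^2$ is bounded and vanishes on $\mathcal H$. For $n\ge s$ with $n+1\notin\mathcal H$, convexity and the definition of $\psi$ give
$$e(n+1)\le\sum_i\lambda_i^{(n)}\|z_{i,d_i(n)}-v_{d_i(n)}\|^2\le\mathcal Me(n+1)+\max_i\psi(v_{d_i(n)}).$$
Lemma 2.4(ii) shows that $e(n)\to0$.

**Step 3.** *We have $r(x_n)\to0$, $x_n\rightharpoonup z$ and $y_n\rightharpoonup z$.*

Lemma 2.2 gives $r(v_n)\to0$. Applying (3.3) to $\chi(x)=|\langle x-z,w\rangle|$ for each $w\in H$ gives $v_n\rightharpoonup z$. Both conclusions pass to $x_n$ by Step 2. Finally, $\|x_n-y_n\|\le(b/a)r(x_n)$ by (2.1).

**Step 4.** *We have $P_Fx_n\to z$.*

The sequence $\xi(n)=\operatorname{dist}(x_n,F)^2$ is bounded, and it is subharmonic by convexity and Lemma 2.1(i).

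Fix $m\ge s$. Put $u_n=P_Fx_n$ for $n\le m$, and $u_n=\mathcal Mu(n)$ for $n>m$. These points lie in $F$. By Lemmas 2.4(i) and 2.3(ii), they converge in norm to some $u^*\in F$. For $n>m$, Lemma 2.1(i) shows that $\|x_n-u_n\|^2$ is at most its weighted average over the parents of $n$. By induction and (3.2),
$$\bar f_z\le\bar f_{u^*}\le\sup_{l\ge\varphi(m)}\xi(l).$$
Letting $m\to\infty$ gives $\bar f_z\le\bar\xi$. Hence, along $\mathcal H$, Lemma 2.3(i) yields
$$\|P_Fx_m-z\|^2\le f_z(m)-\xi(m)\to\bar f_z-\bar\xi\le0.$$

Now consider the convex function $\chi(x)=\sup_{u\in F\cap D}\langle x-z,u-z\rangle$. Since $z\in D$ and $P_F(D)\subset D$, the projection inequality gives
$$\|P_Fx-z\|^2\le\chi(x)\le4R\|P_Fx-z\|,\qquad x\in D.$$
By (3.3), $P_Fv_n\to z$. Step 2 then gives $P_Fx_n\to z$. ∎

We turn to the converse. Its proof uses slow quarter turns through an orthonormal sequence, a device familiar from the counterexamples to norm convergence in [15, 16]. Here the turns bring iterates of small influence back to a fixed vector.

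**Theorem 3.2.** *For an ordered schedule, the following are equivalent.*

*(a) The schedule is persistent.*

*(b) The sequence (1.2) converges weakly for every problem satisfying (H1), all parameters satisfying (H2), and all initial data.*

*If (a) fails, then (b) fails with $C=H=\ell^2$, a bounded skew-adjoint $A$, and $S_1=\dots=S_N$ a linear isometry.*

*Proof.* Theorem 3.1 shows that (a) implies (b). Suppose that (a) fails, and let $e_0,e_1,\dots$ be the standard basis of $\ell^2$.

If $G(\cdot,m)$ diverges for some $m$, take $A=0$, $S_i=I$, $s=m$ and $x_n=G(n,m)e_0$. We may therefore assume that $G(n,m)\to h(m)$ for every $m$.

Below, $M\ge5$ is an integer that will be chosen depending only on $\omega$. All constants implied by $O(\cdot)$ are absolute.

**Step 1.** *The mappings.*

For $l\ge0$ put
$$m_l=2^lM,\qquad\tau_l=\frac{\pi}{2m_l},\qquad V_l=\operatorname{span}\{e_l,e_{l+1}\}.$$
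Define skew-adjoint operators $J_0,J_1$ by $J_1e_0=0$ and
$$J_\epsilon e_l=\tau_le_{l+1},\qquad J_\epsilon e_{l+1}=-\tau_le_l\qquad(l\equiv\epsilon\bmod2).$$
Set
$$A=2J_0-J_1,\qquad B=2J_1-J_0,\qquad S_1=\dots=S_N=\exp(-B).$$
Since $\|A\|\le3\tau_0<1$, (H1) holds with $k=1$, $\kappa=0$ and $0\in F$.

For $\sigma\in[\omega/4,1]$, the parameters of *type* $(0,\sigma)$ are $(\lambda,1-\alpha')=(2\sigma/3,\sigma/3)$. Those of type $(1,\sigma)$ are $(\lambda,1-\alpha')=(\sigma/3,2\sigma/3)$. Any sequence of such parameters satisfies (H2). For type $(\epsilon,\sigma)$ we have $\lambda A+(1-\alpha')B=\sigma J_\epsilon$, and the corresponding mapping is
$$T=\big(\alpha'I+(1-\alpha')\exp(-B)\big)(I-\lambda A+\lambda^2A^2).$$
It satisfies $\|T\|\le1$ by Lemma 2.1(i), and $\|T-I\|=O(1/M)$.

Since $B$ is skew-adjoint, $\|(\exp(-B)-I)v\|\le\|Bv\|$ and $\|(\exp(-B)-I+B)v\|\le\|B^2v\|$. Consequently
$$\|Tv-v+\sigma J_\epsilon v\|\le3\|A^2v\|+\|B^2v\|+\|BAv\|.$$
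Any product of two of the operators $J_0,J_1$ has norm at most $8\tau_l^2$ on $V_l$. Therefore
$$Tv=v-\sigma J_\epsilon v+O(\tau_l^2),\qquad v\in V_l,\ \|v\|\le1.\tag{3.4}$$

Take $s=0$ and $x_0=e_0$, and give the index $0$ parameters of type $(0,1)$. Write $T_n$ for the mapping determined by the parameters at index $n$, so that $z_{i,n}=T_nx_n$.

**Step 2.** *The iterates can follow a slowly turning vector.*

A *program* is a finite sequence of unit vectors $\gamma_0=e_0,\gamma_1,\dots$, indexed by epochs and made up of consecutive *moves*. A move at level $l$ starts at $\pm e_l$ or $\pm e_{l+1}$. It lasts $L$ epochs, where $m_l\le L\le4m_l$, and in each of them
$$\gamma_j=\exp\big(-(m_l/L)J_\epsilon\big)\gamma_{j-1},\qquad\epsilon\equiv l\bmod2.$$
Thus a move is a quarter turn in $V_l$, and it exchanges $e_l$ and $e_{l+1}$ up to sign. Its *cost* is $L\tau_l^2\le\pi^2/m_l$. The cost of a program is the sum of the costs of its moves.

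For $n\in I_j$ with $j\ge1$, let $w(n)$ be the total weight of the parents of $n$ in $I_{j-1}$. By Lemma 2.5, $\omega\le w(n)\le1$. In particular, the expected number of indices that the walk visits in any one epoch is at most $1/\omega$.

If epoch $j$ belongs to the move above, the program *prescribes* to $n\in I_j$ the parameters of type $(\epsilon,\sigma)$, where $\sigma=w(n)m_l/L$. Suppose $n$ has these parameters. The vector
$$v=w(n)\gamma_{j-1}+(1-w(n))\gamma_j=\gamma_j+\sigma J_\epsilon\gamma_j+O(\tau_l^2)$$
lies in $V_l$, so (3.4) gives $T_nv=\gamma_j+O(\tau_l^2)$.

Define $\Delta(n)=\|T_nx_n-\gamma_j\|$ for $n\in I_j$. At an index with the prescribed parameters we have just shown that
$$\Delta(n)\le\mathcal M\Delta(n)+O(\tau_l^2).$$
Also $\Delta\le2$ everywhere, and $\Delta(0)=O(1/M)$. Let $Z$ be the set of positive indices whose parameters differ from the prescribed ones. Iterate the last inequality along the walk until it reaches $Z\cup\{0\}$. For a program of cost at most $10\pi^2/M$, this gives
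$$\|x_n-\gamma_j\|\le O\Big(\frac1{\omega M}\Big)+2\Pr(\text{the walk from }n\text{ meets }Z),\qquad n\in I_j.\tag{3.5}$$
Fix $M$ so large that the first term is at most $1/8$.

**Step 3.** *The choice of parameters.*

For $p=1,2,\dots$ we construct a program $\Pi_p$, epoch numbers $j_p<j_p'$, an index $\nu_p\in I_{j_p'}$, and a finite set $E_p$ with
$$\sum_{m\in E_p}h(m)<2^{-p}/32.\tag{3.6}$$
The program $\Pi_p$ will be at $\pm e_p$ in epoch $j_p$ and will end at $\pm e_0$ in epoch $j'_p$. Start with $j_0=j_0'=0$ and the program $\Pi_0=(e_0)$.

The program $\Pi_p$ follows $\Pi_{p-1}$ through epoch $j_{p-1}$. It then ascends, one level at a time, from $\pm e_{p-1}$ to some $\pm e_Q$ with $Q\ge p$, and descends to $\pm e_0$. This new part can last any integer number of epochs in $[L_Q,4L_Q]$, where $L_Q=2m_Q-m_{p-1}-M$. Since $L_{Q+1}/L_Q\to2$, the program can be made to end in any sufficiently late epoch $j_p'$. Let $j_p$ be the epoch in which the descent is at $\pm e_p$. Then
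$$j_p'-4m_p<j_p<j_p'.$$

Fix an integer $q_p\ge128m_p/\omega$. The sets $\mathcal A_{q_p}(n)$ have bounded cardinality, and the schedule is not persistent. So there are arbitrarily large indices $\nu_p$ with
$$\sum_{m\in\mathcal A_{q_p}(\nu_p)}h(m)<2^{-p}/32.$$
Let $j_p'$ be the number of the epoch containing $\nu_p$. Choose $\nu_p$ so large that $\Pi_p$ can end in this epoch, that $j_p'-4m_p>j_{p-1}'$, and that
$$\sum_{m\in E_1\cup\dots\cup E_{p-1}}G(n,m)<\frac1{32}\qquad\text{for }n\in I_j,\ j\ge j_p'-4m_p.\tag{3.7}$$
The last requirement can be met because of (3.6) and $G(n,m)\to h(m)$. Put
$$W_p=\bigcup_{j_p<j\le j_p'}I_j,\qquad E_p=W_p\cap\mathcal A_{q_p}(\nu_p).$$
The sets $W_p$ are disjoint, and (3.6) holds.

Give each index in $E_p$ the parameters prescribed by $\Pi_p$. Give every remaining positive index the parameters prescribed by $\Pi_p$ for all large $p$. This is well defined, because all later programs agree with $\Pi_p$ through epoch $j_p$, and $j_p\to\infty$.

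**Step 4.** *The sequence does not converge weakly.*

The program $\Pi_p$ contains at most $2l+3$ moves at level $l$: at most two from each of the first $l+1$ stages, and one more in the final descent. Its cost is therefore at most
$$\sum_{l\ge0}(2l+3)\frac{\pi^2}{2^lM}=\frac{10\pi^2}M.$$
In the epochs up to $j_p'$, the parameters differ from those prescribed by $\Pi_p$ only on $E_1\cup\dots\cup E_{p-1}$ and on $W_p\setminus E_p$.

The walk from $\nu_p$ can meet $W_p\setminus E_p$ only if it visits more than $q_p$ indices of $W_p$. By Markov's inequality, this has probability at most $4m_p/(\omega q_p)\le1/32$. A walk from $I_{j_p}$ cannot meet $W_p$ at all.

By (3.5) and (3.7), $x_{\nu_p}$ is within $1/4$ of $\pm e_0$, whereas $x_n$ is within $1/4$ of $\pm e_p$ for $n\in I_{j_p}$. Thus $|\langle x_n,e_0\rangle|$ is infinitely often at least $3/4$ and infinitely often at most $1/4$. ∎

We do not claim that persistence is necessary for schedules that are not ordered. In finite dimensions there is an exact criterion for all schedules.

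**Theorem 3.3.** *A schedule is stable if and only if (1.2) converges to a point of $F$ for every finite-dimensional problem satisfying (H1), all parameters satisfying (H2), and all initial data.*

*Proof.* For necessity of stability, take $C=H=\mathbb R$, $A=0$, $S_i=I$, $s=m$ and $x_n=G(n,m)$.

Conversely, suppose the schedule is stable, and let $\{u_j\}$ be dense in $F$. Inequality (3.1) holds for every schedule. By Lemma 2.3(ii), the upper limit of $f_{u_1}+\dots+f_{u_p}$ is $\bar f_{u_1}+\dots+\bar f_{u_p}$ for each $p$. A diagonal choice therefore gives indices $\nu_p\to\infty$ with $f_{u_j}(\nu_p)\to\bar f_{u_j}$ for all $j$. By density, $f_u(\nu_p)\to\bar f_u$ for every $u\in F$.

Now (3.1) gives $r(x_{\nu_p})\to0$. A subsequence of $\{x_{\nu_p}\}$ thus converges to some $z\in F$. Then $\bar f_z=0$, that is, $x_n\to z$. ∎

**Remark 3.1.** The two criteria differ even for delays of at most one step. Let $N=1$. Put $d_1(n)=n$ if $n$ is a perfect square, and $d_1(n)=n-1$ otherwise. This schedule is ordered. Every walk visits all squares below its starting point, so the schedule is stable. For fixed $q$ and large $j$, however, $h$ vanishes on
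$$\mathcal A_q(j^2-1)=\{j^2-1,j^2-3,\dots,j^2-1-2q\}.$$
Hence (1.2) always converges in finite dimensions, but it can fail to converge weakly in $\ell^2$.

## 4. Extragradient Algorithms in Arbitrary Order

Suppose that processor $i$ is responsible for $S_i$. It reads an iterate $x_m$ and, after an arbitrary finite time, delivers $z_{i,m}$. This result is used until the processor delivers again. We require only that the next iterate $x_{m'}$ it reads was formed with $z_{i,m}$. In terms of the schedule,
$$d_i\text{ is nondecreasing, and }d_i(m'-1)=m\text{ for any two consecutive values }m<m'\text{ of }d_i.\tag{4.1}$$
This places no bound on $n-d_i(n)$ or on the relative speeds of the processors.

**Theorem 4.1.** *Every schedule satisfying (4.1) for all $i$ is persistent. Consequently, under (H1) and (H2), all conclusions of Theorem 3.1 hold for it.*

*Proof.* Let $j\ge2$, and let $n^*$ be the last index of $I_j$. By Lemma 2.5, there is an $i$ with $m'=d_i(n^*-1)\in I_{j-1}$. Since $m'\ge1$ and $d_i(0)=0$, the value $m'$ has a predecessor $m$ among the values of $d_i$.

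For $n\in I_j$ we have $m'<n\le n^*$, and hence
$$m=d_i(m'-1)\le d_i(n-1)\le m'.$$
So $d_i(n-1)$ equals $m$ or $m'$. As $m$ is a parent of $m'$, it follows that $m\in\mathcal A_2(n)$ and $G(n,m)\ge\omega^2$ for every $n\in I_j$.

By Lemma 2.5, every walk from a later epoch enters $I_j$. Therefore $h(m)\ge\omega^2$, and the schedule is persistent with $q=2$. ∎

**Corollary 4.1.** *Assume (H1)–(H3). Let $K_0=\{1,\dots,N\}$, and let $K_1,K_2,\dots$ be subsets of $K_0$ such that each $i$ belongs to infinitely many of them. Given $x_0\in C$, compute $y_n,t_n$ as in (1.1) and put*
$$w_{i,n}=\begin{cases}\alpha_nt_n+(1-\alpha_n)S_it_n,&i\in K_n,\\ w_{i,n-1},&i\notin K_n,\end{cases}\qquad x_{n+1}=\sum_i\lambda_i^{(n)}w_{i,n}.$$
*Then $\{x_n\}$ and $\{y_n\}$ converge weakly to a point $z\in F$, and $P_Fx_n\to z$.*

*Proof.* The functions $d_i(n)=\max\{m\le n:i\in K_m\}$ tend to infinity and satisfy (4.1). ∎

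With singletons $K_n$ for $n\ge1$, this method evaluates one mapping $S_i$ per step, as does the cyclic algorithm of [6, Section 4]. It stores $N$ vectors, and in return the order of evaluation is unrestricted. With $C=H$ and resolvents as the $S_i$, it finds a common zero of $A$ and finitely many maximal monotone operators, whenever one exists.

The next application needs no common fixed point. A mapping is *averaged* if it has the form $\alpha'I+(1-\alpha')S$, with $S$ nonexpansive and $0<\alpha'<1$. Compositions of averaged mappings are averaged [2].

**Corollary 4.2.** *Let $R_0,\dots,R_N:H\to H$ be averaged. Consider a persistent schedule with constant weights $w_i$, for example one satisfying (4.1). If $R_0\circ\sum_{i=1}^Nw_iR_i$ has a fixed point, then for every $v_0\in H$ the sequence*
$$v_{n+1}=R_0\Big(\sum_{i=1}^Nw_iR_iv_{d_i(n)}\Big)$$
*converges weakly to such a fixed point.*

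*Proof.* Let $v^*$ be a fixed point. Put
$$x^*=\sum_iw_iR_iv^*,\qquad U_ix=R_iR_0x-R_iv^*+x^*.$$
The $U_i$ are averaged and all fix $x^*$. We can write $U_i=\alpha'I+(1-\alpha')S_i$ with one $\alpha'\in(0,1)$ and nonexpansive $S_i$.

Let $x_0=v_0$ and $x_{n+1}=\sum_iw_iR_iv_{d_i(n)}$. Then $v_n=R_0x_n$ for $n\ge1$, and $x_{n+1}=\sum_iw_iU_ix_{d_i(n)}$ for all large $n$. By Theorem 3.1 with $A=0$, the sequence $x_n$ converges weakly to a common fixed point $z$ of the $U_i$, and $x_n-U_1x_n\to0$.

Since $R_0$ is averaged, there is $c_0>0$ such that
$$\begin{aligned}c_0\|(I-R_0)x_n-(I-R_0)z\|^2&\le\|x_n-z\|^2-\|R_0x_n-R_0z\|^2\\&\le\|x_n-z\|^2-\|U_1x_n-z\|^2\to0.\end{aligned}$$
Hence $v_n\rightharpoonup R_0z$. Finally, $z=\sum_iw_iR_iR_0z$, so $R_0z$ is a fixed point of the required mapping. ∎

With the delays of Corollary 4.1, this is the stationary error-free iteration of [9], now with no bound on the time between updates. With a proximity operator as $R_0$ and gradient steps as the $R_i$, it gives convergence of the method of [18] with one local step. Neither uniqueness of the minimizer nor bounded epochs are needed.

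## 5. Strong Convergence

The strongly convergent modifications in [6, Section 5] use additional projections and assume that $\|x_n-y_n\|\to0$. We use Halpern's anchoring [11] instead. The anchoring coefficient is computed from an integer counter that accompanies each iterate, so the delays need not be known in advance.

**Theorem 5.1.** *Assume (H1) and (H2), and take any schedule. Let $x_0\in C$ and $g_0=1$. With $y_m,t_m,z_{i,m}$ defined as in (1.2), put*
$$g_{n+1}=1+\min_ig_{d_i(n)},\qquad\theta_n=\frac1{g_{n+1}},\qquad x_{n+1}=\theta_nx_0+(1-\theta_n)\sum_i\lambda_i^{(n)}z_{i,d_i(n)}.$$
*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_Fx_0$.*

*Proof.* If $g_n\ge j$ for all large $n$, then $g_n\ge j+1$ for all large $n$, because $d_i(n)\to\infty$. Thus $g_n\to\infty$ and $\theta_n\to0$. Also $\theta_n\le1/2$.

Put $z=P_Fx_0$, $f(n)=\|x_n-z\|^2$ and $v_n=\sum_i\lambda_i^{(n)}z_{i,d_i(n)}$. Take $R>\|x_0-z\|$. By Lemma 2.1, all $x_n$ and $v_n$ lie in $D=\{x\in C:\|x-z\|\le R\}$. Expanding the square and using Lemma 2.1(ii), we obtain
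$$f(n+1)\le(1-\theta_n)\max_if(d_i(n))+\rho_n,$$
where
$$\rho_n=-\tfrac14c'r(v_n)^2+2\theta_n(1-\theta_n)\langle x_0-z,v_n-z\rangle+\theta_n^2R^2.$$

Let $\varepsilon>0$. There is $\eta>0$ such that $\langle x_0-z,v-z\rangle\le\varepsilon/4$ whenever $v\in D$ and $r(v)<\eta$. Otherwise, weak compactness and Lemma 2.2 would give $u\in F$ with $\langle x_0-z,u-z\rangle\ge\varepsilon/4$, contradicting $z=P_Fx_0$.

If $r(v_n)<\eta$, then $\rho_n\le\theta_n\varepsilon/2+\theta_n^2R^2$. If $r(v_n)\ge\eta$, then $\rho_n\le-c'\eta^2/4+3\theta_nR^2$. In both cases $\rho_n\le\theta_n\varepsilon$ for all large $n$.

Hence $\xi(n)=\max\{f(n)-\varepsilon,0\}$ satisfies, for all large $n$,
$$g_{n+1}\xi(n+1)\le\Big(\min_ig_{d_i(n)}\Big)\max_i\xi(d_i(n))\le\max_i\,g_{d_i(n)}\xi(d_i(n)).$$
By induction, $g_n\xi(n)$ is bounded. Therefore $\xi(n)\to0$, and so $\bar f\le\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to z$. Finally, $\|x_n-y_n\|\le(b/a)r(x_n)\to0$ by (2.1). ∎
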